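# Fixed-Order $\mathcal H_2$ Design for Passive Systems from Polylogarithmically Many Frequency Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$ cost of a large-scale system can be optimized by sampling its frequency response. If the damping $\zeta$ is small, the cost may concentrate in narrow resonances, and a grid or a fixed sampling density then needs of the order of $1/\zeta$ samples. In this paper, we show that for passive plants an adaptive randomized scheme needs exponentially fewer. We consider a low-pass disturbance, a cost dominated by the dissipated power and the control-port signals, and a set of fixed-order controllers with a given robust stability margin. For fixed accuracy, confidence, margin and controller size, an expected number of $O(\log(1/\zeta)\log\log(1/\zeta))$ exact samples on the imaginary axis determines a globally near-optimal controller in this set, whatever the order of the plant. The error is measured against the power absorbed by the plant, and it is a relative error if the domination is two-sided. We also prove that the dependence on $\zeta$ is optimal up to $\log\log$ factors, that every deterministic method needs $\Omega(1/\zeta)$ samples, and that a power of $1/\zeta$ is needed without adaptivity or without passivity. The results concern the number of samples. The sampled problem that remains is non-convex, but its size does not depend on the plant order.

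## 1 Introduction

Controller design for a large-scale plant is often posed as the minimization of the $\mathcal H_2$ norm of a parametrized closed-loop system $G(\mu)$. When matrix equations are too expensive, or no realization exists, the plant is accessed through its frequency response. Each sample costs a large linear solve, so the number of samples is the natural measure of complexity.

Most methods choose the frequencies deterministically. Examples are realization-independent interpolation [3], quadrature-based balancing [7] and synthesis on frequency grids [14]. Stability and performance guarantees from finitely many samples are obtained in [15, 16]. Den Boef, Maubach, Schilders and van de Wouw [4] proposed to draw the frequencies at random and to apply Stochastic Gradient Descent (SGD), with the aim of retaining guarantees for the original problem. Their guarantees are local and asymptotic, and they depend on the variance produced by a user-supplied Probability Density Function (PDF). They observe that the variance-optimal PDF cannot be used, because normalizing it is as hard as the original problem, and they leave adaptive sampling to future work.

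This leaves open whether random sampling can need fewer samples than deterministic sampling. The question matters most for lightly damped structures and wave equations, which have many sharp resonances at unknown frequencies. We answer it for passive plants. The power absorbed by such a plant is the boundary value of a positive harmonic function. A random walk guided by this function reaches each resonance with the correct probability in logarithmically many steps, and no normalizing constant is needed.

Several classical ideas are used. The walk is a Doob transform [5] of the walk on spheres [11]. It is steered by a geometric-mean estimator of the kind known for Cauchy samples [1, 8], whose moments we bound by the Kolmogorov–Smirnov argument for functions with positive real part [6]. Uniform convergence over controllers follows the learning-theoretic approach of [17]. Our lower bound reveals one level of a hierarchy per round, as in [12]. A polynomial gain from combining randomness with adaptivity is known for the integration of monotone functions [13]. We are not aware of an earlier polylogarithmic sample bound for $\mathcal H_2$ design with lightly damped plants of arbitrary order.

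The contributions, under the assumptions of Section 2, are as follows:

1. We give a sampler for the spectrum of the absorbed power that uses polylogarithmically many frequency samples (Theorem 1).
2. We show that one set of frequencies drawn in this way serves all controllers of a given order and stability margin. Minimizing the sampled cost is therefore globally near-optimal for the original problem (Theorem 2).
3. We prove that randomness, adaptivity and passivity are each necessary, and that the dependence on the damping is optimal up to $\log\log$ factors (Theorem 3).

Section 2 formulates the problem and Section 3 recalls the background. The sampler is developed in Section 4. The guarantees and lower bounds follow in Sections 5 and 6. Section 7 discusses implementation and Section 8 concludes.

Regarding notation, $\mathbb C_+$ is the open right half-plane and $\overline{\mathbb C}_+$ its closure. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Complex powers use the principal branch. For $s\in\mathbb C_+$, $\lambda_s$ is the Cauchy distribution with density $\pi^{-1}\operatorname{Re}\,(s-i\omega)^{-1}$, and $\lambda:=\lambda_1$. Total variation distance is abbreviated TV.

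## 2 Problem formulation

The plant has a disturbance $d$, a control input $u\in\mathbb C^{n_u}$, the corresponding port outputs $v$ and $y$, and a performance output $z$:

$$
\begin{bmatrix}v\\y\end{bmatrix}=P\begin{bmatrix}d\\u\end{bmatrix},\qquad P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix},\qquad z=Z\begin{bmatrix}d\\u\end{bmatrix}.
$$

The transfer matrices $P$ and $Z$ are real and holomorphic near $\overline{\mathbb C}_+$. They need not be rational. A *sample* is an exact evaluation of $(P,Z)$ at one point.

**Assumption 1.** The plant is passive, i.e., $P(s)+P(s)^*\succeq0$ on $\overline{\mathbb C}_+$.

At each frequency, the expression

$$
Q(d,u):=\operatorname{Re}(d^*v+u^*y)+|y|^2+|u|^2
$$

is then a positive semidefinite Hermitian form. Its first term is the dissipated power.

**Assumption 2.** $|z|^2\le Q(d,u)$ for all frequencies and all $(d,u)$.

If in addition $Q(d,u)\le\kappa|z|^2$ always holds, we call the cost *$\kappa$-comparable*.

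The damping is quantified through the reference loop $u=-y$. The trace of its transfer matrix from $d$ to $v$ is

$$
F:=\operatorname{tr}\big(P_{11}-P_{12}(I+P_{22})^{-1}P_{21}\big),\qquad h:=\operatorname{Re}F. \tag{1}
$$

In this loop, passivity gives $\operatorname{Re}d^*v\ge|y|^2$. Hence $h\ge0$ on $\overline{\mathbb C}_+$.

**Assumption 3.** $F(1)>0$ and, for a known $\zeta\in(0,1/2]$, $F$ is holomorphic with $|F|\le F(1)/\zeta$ on $\operatorname{Re}s>-\zeta$.

To illustrate the assumptions, consider an asymptotically stable port-Hamiltonian model

$$
\dot x=(J-R)x+B_1d+B_2u,\qquad v=B_1^{\mathrm T}x,\qquad y=B_2^{\mathrm T}x,
$$

with $J=-J^{\mathrm T}$, $R\succeq0$ and $B_1\ne0$. The dissipated power is $x^*Rx$. Thus $z=(Cx,y,u)$ satisfies Assumption 2 if $C^{\mathrm T}C\preceq R$, and it is $\kappa$-comparable if also $C^{\mathrm T}C\succeq R/\kappa$ with $\kappa\ge1$.

Let $A=J-R-B_2B_2^{\mathrm T}$ satisfy $\|e^{At}\|\le C_0e^{-2\zeta_0t}$. Then $|F|\le C_0\|B_1\|_F^2/\zeta_0$ on $\operatorname{Re}s>-\zeta_0$, while $F(1)\ge\|B_1\|_F^2/(1+\|A\|)^2$. So Assumption 3 holds with $\zeta=\zeta_0/(C_0(1+\|A\|)^2)$. Such a crude value is enough, since only $\log(1/\zeta)$ enters our upper bounds.

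The controller $u=-K(\mu)y$ has order $r$, and its matrices $A_K,B_K,C_K,D_K$ are affine in $\mu\in\mathbb R^{n_\mu}$. For $\gamma\ge1$, let $\mathcal D_\gamma$ be the set of $\mu$ for which, on $\overline{\mathbb C}_+$, the matrix

$$
\Lambda(\mu;s):=\begin{bmatrix}sI-A_K&-B_KP_{22}\\C_K&I+D_KP_{22}\end{bmatrix}
$$

is invertible and

$$
\left\|\begin{bmatrix}P_{22}\\I\end{bmatrix}(I+KP_{22})^{-1}\begin{bmatrix}K&I\end{bmatrix}\right\|\le\gamma. \tag{2}
$$

At poles of $K$, closed-loop quantities are defined by continuity. These are the stabilizing controllers with robust stability margin at least $1/\gamma$ in the sense of [10]. The designer supplies a non-empty compact set $\mathcal D\subseteq\mathcal D_\gamma$. Section 7.1 shows how to choose it without knowing the plant.

Let $G(\mu)$ be the closed-loop map from $d$ to $z$. The disturbance is white noise passed through a first-order filter, which after scaling is $W(s)=\sqrt2/(s+1)$. The cost is

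$$
c(\mu):=\tfrac12\|G(\mu)W\|_{\mathcal H_2}^2=\tfrac12\int\|G(\mu;i\omega)\|_F^2\,d\lambda(\omega),\qquad c^*:=\inf_{\mu\in\mathcal D}c(\mu). \tag{3}
$$

We address the following question:

*How many samples are needed to find $\mu\in\mathcal D$ whose cost is close to the global optimum $c^*$?*

## 3 Monte Carlo integration and harmonic functions

Monte Carlo integration estimates (3) by drawing $\omega$ from a PDF and dividing the integrand by that PDF. No fixed PDF works well for all lightly damped systems. Indeed, let

$$
G(s)=\sqrt\zeta\,\big((s+\zeta-i\xi)^{-1}+(s+\zeta+i\xi)^{-1}\big),\qquad \xi\in[2,3].
$$

Then $|G(i\omega)|^2\ge1/(4\zeta)$ on the window $|\omega-\xi|\le\zeta$. Any fixed PDF gives one of these windows probability $O(\zeta)$. By the Cauchy–Schwarz inequality, the estimator then has second moment $\Omega(1/\zeta)$, although the cost is $O(1)$.

To adapt the PDF to the plant, we use two standard facts.

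- **(H1)** A bounded harmonic function $f$ on $\mathbb C_+$ that is continuous on $\overline{\mathbb C}_+$ satisfies $f(s)=\int f(i\omega)\,d\lambda_s(\omega)$.
- **(H2)** Let $s'$ be uniform on the circle with centre $s$ and radius $\frac12\operatorname{Re}s$. If $f$ is harmonic on $\mathbb C_+$, then $\mathbb E f(s')=f(s)$. If also $f\ge0$, then $f(s')\le3f(s)$ by Harnack's inequality.

By (H1), $F(1)=h(1)=\int h(i\omega)\,d\lambda$. This is the mean power that the reference loop absorbs from the disturbance. Its distribution over frequency is the probability measure

$$
dp_F(\omega):=\frac{h(i\omega)}{h(1)}\,d\lambda(\omega). \tag{4}
$$

Note that $h>0$ on $\mathbb C_+$ by the minimum principle, and $h(i\omega)>0$ almost everywhere by analyticity.

## 4 Sampling from the absorbed power

In this section, we draw frequencies from $p_F$ by a walk in $\mathbb C_+$. The walk needs values of $h$ off the imaginary axis, so we first estimate these from samples on the axis.

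### 4.1 A positive unbiased estimator

Averaging $h(i\omega)$ over $\omega\sim\lambda_s$ would suffer from the difficulty described in Section 3. The remedy is to use the imaginary part of $F$ as well. Fix $M\ge4$, draw $\omega_1,\omega_1',\dots,\omega_M,\omega_M'$ independently from $\lambda_s$, and put

$$
X_j:=\frac{F(i\omega_j)+\overline{F(i\omega_j')}}2,\qquad Y(s):=\prod_{j=1}^M\operatorname{Re}\big(X_j^{1/M}\big). \tag{5}
$$

This takes $2M$ samples. The following bounds depend neither on the order nor on the damping.

**Lemma 1.** *Under Assumptions 1 and 3, $Y(s)>0$ almost surely and $\mathbb E\,Y(s)=h(s)$. Moreover,*

$$
\mathbb P\big[Y(s)<h(s)/16\big]\le2^{-M}, \tag{6}
$$

$$
\mathbb E\min\{Y(s),t\}\ge(1-2^{3-M})\,h(s)\quad\text{for all }t\ge8h(s). \tag{7}
$$

*Proof.* Let $g$ be holomorphic on $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+$. For $\operatorname{Re}b\ge0$, the functions $g((F+b)/2)$ and $g((b+\overline F)/2)$ satisfy the conditions of (H1). Integrating first over $\omega_j$ and then over $\omega_j'$ gives

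$$
\mathbb E\,g(X_j)=g\Big(\frac{F(s)+\overline{F(s)}}2\Big)=g(h(s)). \tag{8}
$$

Write $h=h(s)$ and $Y=Y(s)$. Since $\operatorname{Re}X_j>0$ almost surely, $Y>0$. The choice $g(x)=x^{1/M}$ and independence give $\mathbb EY=h$.

On $\mathbb C_+$ we have $|x|^{\pm1/2}\le\sqrt2\operatorname{Re}x^{\pm1/2}$. Applying (8) to $(x+a)^{\pm1/2}$ and letting $a\downarrow0$ yields $\mathbb E|X_j|^{\pm1/2}\le\sqrt2\,h^{\pm1/2}$. Therefore $\widehat Y:=\prod_j|X_j|^{1/M}$ satisfies

$$
\mathbb E(\widehat Y/h)^{\pm M/2}\le2^{M/2}.
$$

Also $\widehat Y/2\le Y\le\widehat Y$, because $\cos^M(\pi/2M)\ge1-\pi^2/(8M)\ge1/2$. Markov's inequality gives $\mathbb P[\widehat Y<h/8]\le2^{M/2}8^{-M/2}=2^{-M}$, which proves (6). Finally,

$$
\mathbb E\big[Y\mathbf 1_{\{Y>8h\}}\big]\le8h\,\mathbb E\big(\widehat Y/(8h)\big)^{M/2}\le2^{3-M}h,
$$

which proves (7). $\blacksquare$

### 4.2 The guided walk

Start at $s_0=1$. Given $s_k$, obtain $s_{k+1}$ as follows, using fresh randomness for every estimate.

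1. Compute $Y(s_k)$ and set $t:=384\,Y(s_k)$.
2. Draw $s'$ uniformly from the circle with centre $s_k$ and radius $\frac12\operatorname{Re}s_k$, and compute $Y(s')$.
3. With probability $\min\{1,Y(s')/t\}$, set $s_{k+1}:=s'$. Otherwise return to 2.

After $L$ steps, output $\omega\sim\lambda_{s_L}$.

**Theorem 1.** *Let Assumptions 1 and 3 hold and let $\eta\in(0,1/2]$. Choose*

$$
L=\Big\lceil96\ln\frac2{\zeta\eta}\Big\rceil,\qquad M=\Big\lceil\log_2\frac{18L}\eta\Big\rceil. \tag{9}
$$

*Then the law of the output is within TV $\eta$ of $p_F$. All samples lie on the imaginary axis, and their expected number is $O(LM)$, with an absolute constant.*

*Proof.* **Step 1** · We compare one step with the *ideal step*, which has density $h(s')/h(s_k)$ with respect to the uniform law on the circle. This is a probability density by (H2).

By (6), with probability at least $1-2^{-M}$ we have $t\ge24h(s_k)$. In that case $t\ge8h(s')$ on the whole circle. By Lemma 1, a proposal $s'$ is then accepted with probability between $(1-2^{3-M})h(s')/t$ and $h(s')/t$. The accepted point thus has density at least $(1-2^{3-M})h(s')/h(s_k)$. Hence each step is within TV $9\cdot2^{-M}$ of the ideal step, and the whole walk is within TV $9L2^{-M}\le\eta/2$ of the ideal walk.

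**Step 2** · Let $\mathbb P_0$ be the law of $(s_0,\dots,s_L,\omega)$ when every proposal is accepted. The density of $\lambda_s$ is harmonic in $s$, so (H2) shows that $\omega\sim\lambda$ under $\mathbb P_0$.

With respect to $\mathbb P_0$, the ideal walk has density $h(s_L)/h(1)$, because the ratios telescope. The probability measure with density $h(i\omega)/h(1)$ has $\omega$-marginal $p_F$. The TV between the ideal output and $p_F$ is therefore at most

$$
\frac{\mathbb E_0|h(i\omega)-h(s_L)|}{2h(1)}. \tag{10}
$$

On $\overline{\mathbb C}_+$ we have $0\le h\le h(1)/\zeta$ and, by Cauchy's estimate, $|F'|\le h(1)/\zeta^2$. The geometric mean of the two resulting bounds is

$$
|h(i\omega)-h(s_L)|\le h(1)\,\zeta^{-3/2}|i\omega-s_L|^{1/2}.
$$

Given $s_L$, the mean of $|i\omega-s_L|^{1/2}$ is $(\operatorname{Re}s_L)^{1/2}\int(1+x^2)^{1/4}d\lambda(x)\le2(\operatorname{Re}s_L)^{1/2}$.

Under $\mathbb P_0$, each step multiplies the real part by an independent factor $1+\frac12\cos\theta$ with $\theta$ uniform. In the binomial series of $(1+\frac12\cos\theta)^{1/2}$, the odd terms have mean zero and the non-constant even terms are non-positive. Keeping only the quadratic term shows that the mean is at most $1-1/64$. Thus (10) is at most $\zeta^{-3/2}e^{-L/64}\le\eta/2$.

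**Step 3** · For any value of $t$, put $t'=\max\{t,24h(s_k)\}$. By (7) and (H2), a trial succeeds with probability at least

$$
\mathbb E\min\{Y(s'),t'\}/t'\ge h(s_k)/(2t').
$$

Since $\mathbb E[t'\mid s_k]\le408\,h(s_k)$, a step takes at most 816 trials in expectation. Each estimate costs $2M$ samples. $\blacksquare$

## 5 Optimality guarantees

The measure $p_F$ belongs to the reference loop, whereas the resonances move with the controller. The next lemma shows that it nevertheless suits every controller in $\mathcal D_\gamma$.

**Lemma 2.** *Under Assumptions 1 and 2, for all $\mu\in\mathcal D_\gamma$ and $\omega\in\mathbb R$,*

$$
\|G(\mu;i\omega)\|_F^2\le10\gamma^2h(i\omega).
$$

*If the cost is $\kappa$-comparable, then also $h(i\omega)\le10\kappa\|G(\mu;i\omega)\|_F^2$.*

*Proof.* By continuity, we may assume that $i\omega$ is not a pole of $K$. Take any input $(d,u)$ with output $y$, and let $u_K$ be the closed-loop control for the same $d$. The differences $\Delta u=u_K-u$ and $\Delta y=P_{22}\Delta u$ satisfy

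$$
(I+KP_{22})\Delta u=-(Ky+u).
$$

By (2),

$$
Q(0,\Delta u)\le\tfrac32\big(|\Delta y|^2+|\Delta u|^2\big)\le\tfrac32\gamma^2Q(d,u).
$$

Since $\sqrt Q$ is a seminorm and $\gamma\ge1$, it follows that

$$
Q(d,u_K)\le\big(1+\sqrt{3/2}\,\gamma\big)^2Q(d,u)\le5\gamma^2Q(d,u). \tag{11}
$$

The reference controller $K=I$ satisfies (2) with $\gamma=\sqrt2$, because passivity gives $|(I+P_{22})a|^2\ge|a|^2+|P_{22}a|^2$. Denote its signals by $u_0,y_0,v_0$. Using (11) in both directions,

$$
\tfrac1{10}Q(d,u_0)\le Q(d,u_K)\le5\gamma^2Q(d,u_0).
$$

Furthermore, $Q(d,u_0)=\operatorname{Re}d^*v_0+|y_0|^2$ lies between $\operatorname{Re}d^*v_0$ and $2\operatorname{Re}d^*v_0$. Summing over the standard basis vectors $d$ and comparing $|z|^2$ with $Q$ gives both claims. $\blacksquare$

Let $\omega_1,\dots,\omega_N$ be outputs of independent walks. One further sample at each of them determines, for all $\mu$ at once, the sampled cost

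$$
\widehat c(\mu):=\frac1N\sum_{j=1}^N\frac{\|G(\mu;i\omega_j)\|_F^2}{h(i\omega_j)}. \tag{12}
$$

It estimates $2c(\mu)/F(1)$. The unknown factor $F(1)$ does not affect the minimizers. The following theorem is the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal D\subseteq\mathcal D_\gamma$ be non-empty and compact, and let $\varepsilon,\delta\in(0,1/2]$. Put $V=n_\mu\ln(2(r+n_u))$. Run the walks with $\eta=\delta/(2N)$ and let $\widehat\mu$ minimize (12) over $\mathcal D$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(a) If $N\ge C\gamma^4\varepsilon^{-2}\big(V+\ln(1/\delta)\big)$, then $c(\widehat\mu)\le c^*+\varepsilon F(1)$.*

*(b) If the cost is $\kappa$-comparable and $N\ge C\gamma^2\kappa\,\varepsilon^{-2}\big(V\ln(2\gamma\kappa)+\ln(1/\delta)\big)$, then $c(\widehat\mu)\le(1+\varepsilon)c^*$.*

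*The expected total number of samples is*

$$
O\big(N\,\ell\,\ln(N\ell/\delta)\big),\qquad \ell:=\ln\frac N{\zeta\delta}. \tag{13}
$$

*Proof.* The count (13) follows from Theorem 1. That theorem also shows that $(\omega_1,\dots,\omega_N)$ is within TV $\delta/2$ of an independent sample from $p_F$. It is therefore enough to treat such a sample, with failure probability $\delta/2$.

By Lemma 2, the functions

$$
\varphi_\mu(\omega):=\frac{\|G(\mu;i\omega)\|_F^2}{10\gamma^2h(i\omega)},\qquad\mu\in\mathcal D,
$$

take values in $[0,1]$. Their means under $p_F$ are $a_\mu=c(\mu)/(5\gamma^2F(1))$. Let $\widehat a_\mu$ denote their sample means. Continuity in $\mu$ ensures that the events below are measurable.

The controller state and $u$ solve a linear system with matrix $\Lambda(\mu;i\omega)$. This system has size $r+n_u$, and its matrix and right-hand side are affine in $\mu$. Fix $\omega$ and $t$. By Cramer's rule, multiplying by $|\det\Lambda|^2$ turns $\varphi_\mu(\omega)\ge t$ into a polynomial inequality in $\mu$ of degree at most $2(r+n_u)$.

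A class of sets defined by one polynomial inequality of degree $q$ in $n_\mu$ parameters has VC dimension at most $2n_\mu\log_2(12q)$ [2, Theorem 8.3]. Hence the class $\{\varphi_\mu\}$ has pseudo-dimension $O(V)$.

We now use the theorem of Li, Long and Srinivasan [9]. For a $[0,1]$-valued class of pseudo-dimension $O(V)$ and $\alpha,\nu\in(0,1/2]$, a sample of size

$$
O\big(\alpha^{-2}\nu^{-1}(V\ln(1/\nu)+\ln(1/\delta))\big)
$$

ensures, with probability at least $1-\delta/2$, that

$$
|\widehat a_\mu-a_\mu|\le\alpha(\widehat a_\mu+a_\mu+\nu)\quad\text{for all }\mu. \tag{14}
$$

For (a), take $\nu=1/2$ and $\alpha=\varepsilon/(25\gamma^2)$. Then (14) gives $a_{\widehat\mu}\le\inf_\mu a_\mu+5\alpha$, which is the claim.

For (b), take $\nu=1/(100\gamma^2\kappa)$ and $\alpha=\varepsilon/12$. Lemma 2 gives $a_\mu\ge\nu$, so (14) implies

$$
\frac{1-2\alpha}{1+\alpha}\,a_\mu\le\widehat a_\mu\le\frac{1+2\alpha}{1-\alpha}\,a_\mu.
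$$

The ratio of the two factors is $1+6\alpha/((1-\alpha)(1-2\alpha))\le1+\varepsilon$. $\blacksquare$

The number $N$ of frequencies kept in (12) depends neither on the plant order nor on $\zeta$. The damping affects only the effort of finding them.

## 6 Lower bounds

We next show that the ingredients of Theorem 2 are necessary, even for choosing between the two static gains $K=1/2$ and $K=2$. Let $\mathcal P_\zeta$ be the class of rational plants with scalar $d$ and $u$ such that:

- Assumptions 1 and 3 hold, $P_{22}=1$, and $|z|^2\le|y|^2+|u|^2$ at all frequencies;
- all entries of $P$ and $Z$ are holomorphic and bounded by $1/\zeta$ on $\operatorname{Re}s>-\zeta$;
- $|c(1/2)-c(2)|\ge10^{-5}F(1)$.

These plants satisfy Assumption 2, and both gains lie in $\mathcal D_2$. A method *succeeds* if, for every plant in the class, it returns the better gain with probability at least $2/3$. It may sample anywhere in $\overline{\mathbb C}_+$ and perform arbitrary measurable computations. It has *$k$ rounds* if it requests its samples in $k$ batches, each chosen using only the earlier batches and internal randomness.

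**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that a method succeeds on $\mathcal P_\zeta$ using at most $m\ge1$ samples.*

*(a) If it is deterministic, then $m>1/(16\zeta)$.*

*(b) If it has $k$ rounds, then $(Cm)^{40k}\ge1/\zeta$.*

*(c) If it also succeeds when Assumption 1 is removed from the definition of $\mathcal P_\zeta$, then $(Cm)^{40}\ge1/\zeta$, for any number of rounds.*

*Proof.* See Appendix A.

Part (a) covers deterministic interpolation and grid refinement, however adaptive. Part (b) with $k=1$ covers sampling from any PDF chosen without plant information.

Since one can always take $k\le m$, part (b) also bounds every method. Conversely, apply Theorem 2(a) with $\varepsilon=10^{-6}$ and $\delta=1/6$, and stop after six times the bound (13). By Markov's inequality this method succeeds. As $\zeta\to0$, the smallest sufficient number of samples $m^*(\zeta)$ therefore satisfies

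$$
\Omega\Big(\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\Big)\le m^*(\zeta)\le O\big(\log(1/\zeta)\,\log\log(1/\zeta)\big).
$$

## 7 Algorithmic implementation

The design procedure is summarized below.

> **Algorithm 1.** Given $\mathcal D\subseteq\mathcal D_\gamma$, $\zeta$, $\varepsilon$ and $\delta$:
>
> 1. Choose $N$ as in Theorem 2, and $L,M$ by (9) with $\eta=\delta/(2N)$.
> 2. Run $N$ independent guided walks to obtain $\omega_1,\dots,\omega_N$.
> 3. Sample $P(i\omega_j)$ and $Z(i\omega_j)$ for $j=1,\dots,N$.
> 4. Return a minimizer of (12) over $\mathcal D$.

### 7.1 Choosing the controller set

The inclusion $\mathcal D\subseteq\mathcal D_\gamma$ can be enforced on the controller alone, by a quantitative form of the passivity theorem. The returned controller is then stabilizing for every outcome of the sampling.

**Lemma 3.** *Let $A_K$ be Hurwitz and let $a\in(0,1/2]$. Suppose that $\operatorname{Re}y^*K(s)y\ge a(|y|^2+|K(s)y|^2)$ for all $y$ and all $s\in\overline{\mathbb C}_+$. Then $\mu\in\mathcal D_{2/a}$ for every plant satisfying Assumption 1.*

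*Proof.* Suppose that $(I+KP_{22})\Delta u=-(Ky+u)$, and put $\Delta y=P_{22}\Delta u$. Then $(y',u'):=(y+\Delta y,u+\Delta u)$ satisfies $u'=-Ky'$. With $t=|(y,u)|$ and $t'=|(y',u')|$,

$$
0\le\operatorname{Re}\Delta u^*\Delta y\le-at'^2+tt'+t^2/2.
$$

Hence $t'\le(1/a+1/2)t$ and $|(\Delta y,\Delta u)|\le2t/a$. The case $t=0$ shows that $I+KP_{22}$, and therefore $\Lambda$, is invertible. The general case gives (2). $\blacksquare$

### 7.2 Use within stochastic gradient descent

The sampler can also supply the frequencies for the SGD scheme of [4]. Differentiating the loop equation gives $(I+KP_{22})\,\partial_ju_K=-(\partial_jK)y_K$, where $\partial_j=\partial/\partial\mu_j$. As in Lemma 2, it follows that $Q(0,\partial_ju_K)\le\frac32\gamma^2\|\partial_jK\|^2Q(d,u_K)$. Therefore, for $\mu\in\mathcal D_\gamma$ and almost all $\omega$,

$$
\frac{|\operatorname{Re}\operatorname{tr}(G^*\partial_jG)|}{h}\le13\gamma^3\|\partial_jK\|\quad\text{at }s=i\omega.
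$$

For a stable controller and $\omega\sim p_F$, the quantity $\operatorname{Re}\operatorname{tr}(G^*\partial_jG)/h$ is thus a bounded unbiased estimator of $\partial_jc/F(1)$. Its bound involves only the controller and the margin.

### 7.3 Computational cost

For a state-space model, a sample costs one shifted linear solve per input. The $N$ walks can run in parallel. Step 4 needs only the small matrices $P(i\omega_j)$ and $Z(i\omega_j)^*Z(i\omega_j)$, so it does not involve the large-scale model. It is still a non-convex problem in $n_\mu$ variables, and we do not claim that it can be solved in time polynomial in $n_\mu$. Because (14) is uniform in $\mu$, the sampled cost is also accurate at any point of $\mathcal D$ that a local solver returns.

## 8 Concluding remarks

For passive plants, costs dominated by dissipation and port signals, and controllers with a given stability margin, near-optimal fixed-order $\mathcal H_2$ design needs a number of frequency samples that is nearly logarithmic in the inverse damping. Deterministic methods need at least linearly many in the worst case. Random frequency sampling therefore has an exponential advantage, provided that it is adaptive.

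The constants were chosen to keep the proofs short, and no numerical experiments are reported. We have not shown that the dependence on $\varepsilon$, $\gamma$ and $\kappa$, or the exponent 40 in Theorem 3, is optimal. The treatment of noisy samples also remains open.

## Appendix A Proof of the lower bounds

In this appendix, we prove Theorem 3. All plants have the form

$$
v=\Phi d,\qquad y=Td+u,\qquad z=(S_1y,\;S_2u), \tag{A.1}
$$

with stable, proper, real rational functions and $|S_1|,|S_2|\le1$ on $\operatorname{Re}s>-\zeta$. Here $F=\Phi$. By (H1), the plant is passive if $\operatorname{Re}\Phi\ge|T|^2/4$ on the imaginary axis. The gain $K=\mu$ gives $y=Td/(1+\mu)$, so

$$
c(1/2)-c(2)=\frac\Gamma6,\qquad \Gamma:=\int|T|^2\big(|S_1|^2-|S_2|^2\big)\,d\lambda. \tag{A.2}
$$

### A.1 Deterministic methods

Suppose that $m\le1/(16\zeta)$. Take $\Phi=T=1$ and answer the first $m$ requests with $Z=0$. Let $\Sigma$ consist of the requested points and their conjugates, and define

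$$
B(s):=\prod_{a\in\Sigma}\frac{s-a}{s+2\zeta+\overline a}.
$$

This function is real, vanishes on $\Sigma$, and is bounded by 1 on $\operatorname{Re}s>-\zeta$. The factor $B_a$ belonging to $a=\sigma+i\xi$ satisfies

$$
\int(1-|B_a|^2)\,d\lambda\le\frac1\pi\int\frac{4\zeta(\sigma+\zeta)\,d\omega}{(\sigma+2\zeta)^2+(\omega-\xi)^2}\le4\zeta.
$$

Hence $\int|B|^2d\lambda\ge1-8m\zeta\ge1/2$. The choices $(S_1,S_2)=(B,0)$ and $(S_1,S_2)=(0,B)$ therefore give two plants in $\mathcal P_\zeta$. They produce the same answers, but $\Gamma$ has opposite signs. This proves (a). $\blacksquare$

### A.2 Auxiliary result

A few exact samples can reveal the location of a distant pole. To prevent this, we mask the pole with a random passive system. For $n\ge4$, $\xi\in\mathbb R$ and $\tau>0$, define

$$
w(s):=\frac\tau{s-i\xi+\tau},\qquad U_{\xi,\tau}(s):=\frac1\tau\Big(w+\frac{w^2}{2n}\,p_g(w)\Big),\qquad p_g(w):=\sum_{l=0}^{n-1}g_lw^l,
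$$

where $g$ is uniform on the unit polydisc $\mathbb D^n$. On $\overline{\mathbb C}_+$ we have $|w|\le1$ and $\operatorname{Re}w\ge|w|^2$. Hence, on that set,

$$
\operatorname{Re}U_{\xi,\tau}\ge\frac{|w|^2}{2\tau},\qquad|U_{\xi,\tau}|\le\frac{3|w|}{2\tau}. \tag{A.3}
$$

In particular, $\int|U_{\xi,\tau}|^2d\lambda\le9/(4\tau)$.

**Lemma 4.** *Let $E$ be a fixed rational function with $|E(s)|\le\rho/|s-i\xi|^2$ for all $s\in\mathbb C$ with $|s-i\xi|\ge\tau/n$. Consider a deterministic procedure that adaptively evaluates a function at no more than $n$ points of $\overline{\mathbb C}_+$, all with $|s-i\xi|\ge n\tau$. Then the laws of its observations on $U_{\xi,\tau}+E$ and on $U_{\xi,\tau}$ are within TV $300n^5\rho/\tau$.*

*Proof.* By skipping repetitions and adding points, we may assume that exactly $n$ distinct points are used. In the variable $w$, these are nodes with $0<|w_j|\le1/n$. Observing $U_{\xi,\tau}+E$ is equivalent to observing $p_g+e$, where $e:=2n\tau E/w^2$.

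If $|w|\le1-1/n$, then $|s-i\xi|>\tau/n$, and so $|s-i\xi+\tau|\le(n+1)|s-i\xi|$. Thus $e$ is holomorphic on this disc, including at $w=0$, and

$$
|e|\le e_0:=2n(n+1)^2\rho/\tau.
$$

Let $q(x)=\prod_j(x-w_j)$. By Hermite's formula, the polynomial of degree less than $n$ that interpolates $e$ at the nodes is

$$
x\mapsto\frac1{2\pi i}\oint_{|t|=1-1/n}\Big(1-\frac{q(x)}{q(t)}\Big)\frac{e(t)}{t-x}\,dt.
$$

For $|x|=1$, we have $|t-x|\ge1/n$ and $|q(x)/q(t)|\le((n+1)/(n-2))^n\le40$. Hence every coefficient of the interpolant has modulus at most $41ne_0$, whichever nodes are used.

To handle adaptivity, encode the observations by their Newton divided differences $t_1,\dots,t_n$. The node $w_j$ is a function of $t_1,\dots,t_{j-1}$. The map $\Psi_e:g\mapsto(t_1,\dots,t_n)$ is a composition of $n$ stages. Stage $j$ divides the current polynomial, initially $p_g$, by $w-w_j$. It keeps the quotient and records as $t_j$ the remainder plus the divided difference $e[w_1,\dots,w_j]$.

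For fixed $t_1,\dots,t_{j-1}$, this stage is an affine map of the remaining coordinates with determinant one. By Fubini's theorem, $\Psi_e$ is a volume-preserving bijection of $\mathbb C^n$. The same holds for $\Psi_0$. The two laws are therefore uniform on the sets $\Psi_e(\mathbb D^n)$ and $\Psi_0(\mathbb D^n)$, which have equal volume.

Finally, $\Psi_e(g)=\Psi_0(g+g')$, where $g'$ is the coefficient vector of the interpolant of $e$ at the visited nodes. The TV thus equals

$$
\mathbb P[g+g'\notin\mathbb D^n]\le\mathbb P\big[\max_l|g_l|\ge1-41ne_0\big]\le82n^2e_0\le300n^5\rho/\tau.\qquad\blacksquare
$$

### A.3 Randomized methods

We may assume that $k\le m$. Put $n=\max\{2m,n_0\}$, where $n_0$ is a large absolute constant, and put $\beta=100\zeta$. We show that the method fails if

$$
\beta\le n^{-40k}. \tag{A.4}
$$

This proves (b) with $C=2n_0$. The proof has three steps:

1. We construct a passive plant in which a resonance is hidden behind $k$ nested masks.
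2. We show that the width of this resonance determines the better gain.
3. We show that each round is unlikely to pass more than one mask.

**Step 1** · Let $\tau_j=n^{-12j}$ and $\rho_j=n^{-8}\tau_j$. Set $\xi_0=2$ and draw the increments $\xi_{j+1}-\xi_j$ independently and uniformly from $[0,\rho_j]$. Then all $\xi_j$ lie in $[2,3]$. Let $U_j=U_{\xi_j,\tau_j}$, with independent coefficient vectors. Independently, draw $b$ uniformly from $\{\beta,\sqrt\beta\}$. By (A.4), $b\le\rho_k$. Define

$$
H(s):=\frac1k\sum_{j=1}^kU_j(s)+\frac1{s-i\xi_k+b},\qquad\widetilde H(s):=H(s)+\overline{H(\overline s)}.
$$

In (A.1), take

$$
\Phi=1+6\widetilde H,\qquad T=\tfrac12+\sqrt\beta\,\widetilde H,\qquad S_1=\frac s{s+1},\qquad S_2=\tfrac34. \tag{A.5}
$$

On the imaginary axis, (A.3) gives $|U_j|^2\le\frac9{2\tau_j}\operatorname{Re}U_j$. The squared modulus of the last term of $H$ equals $1/b$ times its real part. By the Cauchy–Schwarz inequality,

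$$
|H|^2\le\Big(\frac9{2\tau_k}+\frac1b\Big)\operatorname{Re}H\le\frac6\beta\operatorname{Re}H.
$$

Thus $\beta|\widetilde H|^2\le12\operatorname{Re}\widetilde H$ and $|T|^2/4\le\frac18+6\operatorname{Re}\widetilde H\le\operatorname{Re}\Phi$. So the plant is passive. Since $|H(1)|\le5/2$, we also have $1\le F(1)\le31$.

On $\operatorname{Re}s>-\zeta$, the variable $w$ of $U_j$ satisfies $|w|^l\le(1-\zeta/\tau_j)^{-n-1}\le2$ for $l\le n+1$. Hence $|U_j|\le3/\tau_j$ and $|H|\le5/\beta$ there. It follows that $|\Phi|,|T|\le1/\zeta$, and Assumption 3 holds.

**Step 2** · Put $\psi(\omega):=|S_1|^2-|S_2|^2=\omega^2/(1+\omega^2)-9/16$, so that $\int\psi\,d\lambda=-1/16$. The following limits are for $n\to\infty$ under (A.4), uniformly over all random choices.

The masks contribute at most $3\sqrt{\beta/\tau_k}\to0$ to the $L^2(\lambda)$ norm of $T$. The remaining non-constant terms of $T$ are $R_b(\omega):=\sqrt\beta/(i\omega-i\xi_k+b)$ and $\overline{R_b(-\omega)}$.

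If $b=\sqrt\beta$, then $\int|R_b|^2d\lambda\le\sqrt\beta\to0$. Hence $\Gamma=-1/64+o(1)$.

If $b=\beta$, then $|R_b|^2/\pi$ is a Cauchy density that concentrates at $\xi_k$. Both $R_b$ and $R_b(\omega)R_b(-\omega)$ tend to zero in $L^1(\lambda)$, so the cross terms vanish. Hence

$$
\Gamma=-\frac1{64}+\frac{2\psi(\xi_k)}{1+\xi_k^2}+o(1),
$$

and the middle term exceeds $0.047$ on $[2,3]$.

For $n_0$ large, we conclude that $\Gamma<-1/100$ if $b=\sqrt\beta$ and $\Gamma>1/100$ if $b=\beta$. By (A.2), every realization lies in $\mathcal P_\zeta$, and returning the better gain amounts to identifying $b$.

**Step 3** · Fix the internal randomness of the method. A sample at $s$ is determined by $H(s)$ and $H(\overline s)$. We may therefore regard the method as making at most $n$ evaluations of $H$ in $k$ rounds.

The discs $\mathcal B_j=\{|s-i\xi_j|<n\tau_j\}$ satisfy $\mathcal B_{j+1}\subseteq\mathcal B_j$. Let $\mathcal A_j$ be the event that rounds $1,\dots,j$ avoid $\mathcal B_j$. Any $n$ points chosen independently of $\xi_{j+1}-\xi_j$, given $\xi_j$, meet $\mathcal B_{j+1}$ with probability at most

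$$
n\cdot2n\tau_{j+1}/\rho_j=2n^{-2}. \tag{A.6}
$$

In particular, $\mathbb P[\mathcal A_1^{\mathrm c}]\le2n^{-2}$.

For $1\le j\le k$, write

$$
kH=\sum_{l<j}U_l+\frac{2k-j}{s-i\xi_j}+U_j+E_j,
$$

where

$$
E_j:=\sum_{l>j}U_l+\frac k{s-i\xi_k+b}-\frac{2k-j}{s-i\xi_j}.
$$

Let $|s-i\xi_j|\ge\tau_j/n$. Every pole $a$ of $E_j$ lies within $3\rho_j$ of $i\xi_j$. Therefore $|s-a|\ge|s-i\xi_j|/2$ and

$$
\Big|\frac1{s-a}-\frac1{s-i\xi_j}\Big|\le\frac{6\rho_j}{|s-i\xi_j|^2}.
$$

For $l>j$, the variable $w$ of $U_l$ has modulus at most 1 at such $s$. With $a=i\xi_l-\tau_l$, this gives

$$
\Big|U_l(s)-\frac1{s-a}\Big|\le\frac{\tau_l}{2|s-a|^2}\le\frac{2\rho_j}{|s-i\xi_j|^2}.
$$

Altogether, $|E_j(s)|\le14k\rho_j/|s-i\xi_j|^2$.

Now run rounds $1,\dots,j$, but halt before any evaluation in $\mathcal B_j$. Condition on all random choices except the coefficients of $U_j$. By Lemma 4, deleting $E_j$ changes the law of the observations by at most

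$$
\theta:=300n^5\cdot14k\rho_j/\tau_j=4200\,k\,n^{-3}
$$

in TV. After the deletion, the observations and $\xi_j$ are jointly independent of $b$ and of $\xi_{j+1}-\xi_j$.

For $j<k$, the event $\mathcal A_j\setminus\mathcal A_{j+1}$ requires that the run does not halt and that round $j+1$ meets $\mathcal B_{j+1}$. The points of that round are determined by the observations. By (A.6),

$$
\mathbb P[\mathcal A_j\setminus\mathcal A_{j+1}]\le\theta+2n^{-2}.
$$

For $j=k$, the same comparison shows that $\mathcal A_k$ occurs and $b$ is identified with probability at most $1/2+\theta$. The success probability is thus at most

$$
\tfrac12+k\theta+2kn^{-2}\le\tfrac12+\frac{4202}n<\tfrac23.
$$

This holds for every value of the internal randomness. Hence some plant in $\mathcal P_\zeta$ has success probability below $2/3$, which proves (b). $\blacksquare$

### A.4 Plants that are not passive

Take $n$ and $\beta$ as in Section A.3, and suppose that $\beta\le n^{-40}$. Put $\tau=n^{-4}$ and $\xi_j=2+j/n^2$ for $j=1,\dots,n^2$. Draw an index $J$ uniformly and, with independent masks, define

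$$
H_0:=\sum_{j=1}^{n^2}U_{\xi_j,\tau},\qquad H_1:=H_0+E,\qquad E(s):=\frac1{s-i\xi_J+\beta}-\frac1{s-i\xi_J+\sqrt\beta}.
$$

Use $T,S_1,S_2$ from (A.5) with $H=H_0$ or $H=H_1$, but now take $\Phi=1$. On $\operatorname{Re}s>-\zeta$ we have $|H|\le3n^6+4/\beta\le5/\beta$. The masks contribute at most $3n^4\sqrt\beta\to0$ to the $L^2(\lambda)$ norm of $T$. As in Step 2, $\Gamma<-1/100$ for $H_0$ and $\Gamma>1/100$ for $H_1$. Both plants therefore meet all conditions defining $\mathcal P_\zeta$, except possibly Assumption 1.

The $n^2$ discs $\{|s-i\xi_j|<n\tau\}$ are disjoint. On $H_0$, the at most $n$ evaluation points are independent of $J$. They meet the $J$-th disc with probability at most $1/n$.

Moreover, $|E(s)|\le4\sqrt\beta/|s-i\xi_J|^2$ for $|s-i\xi_J|\ge\tau/n$. Halt the method before it enters the $J$-th disc, and condition on everything except the $J$-th mask. By Lemma 4, the laws of the observations on $H_0$ and $H_1$ are within TV $1200n^{-11}$.

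A method that is correct on $H_0$ with probability at least $2/3$ thus gives that same answer on $H_1$ with probability at least $2/3-1/n-1200n^{-11}>1/3$. On $H_1$ this answer is wrong, which proves (c). $\blacksquare$
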